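# Complementarity or Noise: Sharp Limits on Selecting Agent Skills from Repeated Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical coverage of a skill library takes a maximum of noisy scores, so it credits rollout noise as complementarity. We determine how much of this confusion any method can remove, given $n$ tasks and $q$ rollouts per task and skill. Let $k$ be the library size, let $\log k\ll q\le k^{o(1)}$, and write $n=\exp(k^{\gamma+o(1)})$. The minimax selection regret is asymptotic to $(\sqrt{1-\gamma}-\sqrt\gamma)\sqrt{\log k/(2q)}$ for $\gamma\le1/5$. It keeps this order for every $\gamma<1/2$ and drops to $\log k/(\pi q)$ for every $\gamma>1/2$. With polynomially many tasks, the uncorrected objective is therefore asymptotically optimal, including its constant. An obstruction to debiasing is present near every task distribution. The analysis reduces pooling across tasks to a testing problem for a single cell.

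## 1 Introduction

SkillCover (Anonymous, 2026) keeps $k$ skills from a pool by maximizing coverage: the expected gain from using, on each task, the retained skill most likely to succeed. It replaces the unknown success probabilities by rollout means. Its guarantee has a sampling term that vanishes as tasks are added and a noise term that does not. This leaves open whether the noise term belongs to the estimator or to the data. With many tasks, one might expect deconvolution or a hierarchical model to separate complementary skills from lucky ones.

Take fifteen skills, two rollouts per cell and a baseline that always fails. In one pool, each success probability is independently $0$ or $1/2$ with equal chance. In another, it is $1$ with probability $0.1$ and $1/6$ otherwise. Both laws have mean $1/4$ and second moment $1/8$, so the data have the same distribution for any number of tasks. Yet the coverages are $0.50$ and $0.83$.

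We compute the largest gap that can stay hidden, as a function of the numbers of skills, repetitions and tasks. We make three contributions:

- We show that near any task distribution there are two indistinguishable pools, one in which the apparent gain is noise and one in which it is real, up to an error independent of $k$.
- We characterize the value of pooling by a one-cell testing problem. Roughly, $n$ tasks with one superior skill each can be resolved when one task with $\log^2n$ superior skills can be resolved with error probability $1/n$.
- We obtain sharp constants for estimation and selection, and locate a phase transition at $n=\exp(k^{1/2+o(1)})$.

## 2 Selecting Skills from a Noisy Matrix

**Skills and tasks.** The pool is $V=\{1,\dots,m\}$, and column $0$ is a baseline. A task is described by its success probabilities $u=(u_0,\dots,u_m)$, drawn from an arbitrary law $P$ on $[0,1]^{m+1}$. Coverage and its optimum are

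$$F_P(S)=\mathbb E\Big[\max_{e\in S\cup\{0\}}u_e-u_0\Big],\qquad \mathrm{OPT}=\max_{|S|\le k}F_P(S).$$

**Calibration.** Each of $n$ independent tasks receives $q$ independent binary rollouts per column. The success counts $X_e\sim\mathrm{Bin}(q,u_e)$ are sufficient. The *plug-in* objective $\hat F(S)$, which SkillCover uses, is the task average of $\max_{e\in S\cup\{0\}}X_e/q-X_0/q$.

**Risks.** The minimax estimation error for one library, with $m=k$, and the minimax selection regret are

$$\mathcal E=\inf_{\tilde F}\sup_P\mathbb E|\tilde F-F_P(V)|,\qquad \mathcal R=\inf_{|\hat S|\le k}\sup_P\mathbb E[\mathrm{OPT}-F_P(\hat S)].$$

The infima allow randomization and unlimited computation.

**A corrected objective.** Our upper bounds replace the row maximum by the statistic in Algorithm 1. Appendix C specifies its components.

**Algorithm 1: screened extrapolation for one task and one library**

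1. Split each cell's rollouts into two parts.
2. For each threshold on a grid, use the first part to test whether many skills lie well above it.
3. If the test rejects, record zero. Otherwise use the second part to estimate, without bias, a polynomial approximation to the indicator that no skill lies well above it.
4. Return one minus the average of the recorded values.

## 3 Limits of Debiasing and the Value of More Tasks

**Apparent coverage can be real.** Start from any task law and alter a fraction of order $q^{-1/2}$ of its tasks. Theorem 1 makes the result indistinguishable from a pool whose true coverage is at least the original expected plug-in value, minus $O(\sqrt{\log(q\log n)/q})$. On the altered pool, no valid upper confidence bound can subtract more than this from the plug-in value. The plug-in bias itself can be of order $\sqrt{\log k/q}$.

**What pooling provides.** A polynomial of degree about $\log n$ can be estimated from $n$ tasks. It can distinguish a count of zero from counts between $1$ and about $\log^2n$. Tasks with larger counts must be recognized individually. Theorem 2 shows that this requirement is both necessary and sufficient.

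**Sharp rates.** Table 1 summarizes Theorem 3. Its entries also describe $2\mathcal E$. Settling for an approximation factor does not avoid the lower bounds, because on the hard pools a selector obtains only a vanishing fraction of OPT.

Table 1: Asymptotic minimax regret for $n=\exp(k^{\gamma+o(1)})$, under Assumption 2.

| Tasks | Regret | Objective giving the upper bound |
|---|---|---|
| $\gamma=0$ | $\sqrt{\log k/(2q)}$ | Plug-in |
| $0<\gamma\le1/5$ | $(\sqrt{1-\gamma}-\sqrt\gamma)\sqrt{\log k/(2q)}$ | Algorithm 1 |
| $1/5<\gamma<1/2$ | $\Theta_\gamma(\sqrt{\log k/q})$ | Algorithm 1 |
| $1/2<\gamma\le\infty$ | $\log k/(\pi q)$ | Algorithm 1 without the test |

A small regret $\varepsilon=k^{-o(1)}$ thus takes about $\log k/(2\varepsilon^2)$ repetitions with polynomially many tasks, and about $\log k/(\pi\varepsilon)$ beyond the transition. With $q=o(\log k)$, the regret tends to $1$ however many tasks are available.

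## 4 Related Work

**Noisy oracle values.** The upward bias of a maximum is the optimizer's curse (Smith & Winkler, 2006). Cameron et al. (2016) study it for algorithm portfolios. For model routing, Chen (2026) records the standard bias bound $\sqrt{\log k/(2q)}$, and Fowler et al. (2026) propose corrections based on extrapolation and a latent-variable model. Our results show that, for large libraries and polynomially many tasks, such corrections need structural assumptions. Neoh et al. (2026) study query-efficient ensemble selection when a query reveals whether a candidate solves a task.

**Nonsmooth functionals and binomial mixtures.** Pairing polynomial estimators with moment-matched priors goes back to Lepski et al. (1999) and Cai & Low (2011). For one column, pooling improves the error from $q^{-1/2}$ to $\max\{1/q,(q\log n)^{-1/2}\}$ over a wide range (Tian et al., 2017; Vinayak et al., 2019). Ye (2026) applies the corresponding approximation duality to LLM evaluation. For a maximum over many columns, we find that the factor $\sqrt{\log n}$ disappears.

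**Population recovery.** The closest results are those of Polyanskiy et al. (2017) and De et al. (2017). They show that estimating the probability of an all-zero string through a fixed bit-flip channel takes $\exp(\Theta(k^{1/3}))$ samples. The former also bound general mixture functionals through a linear program over priors. Here each coordinate has an unknown continuous value, the channel improves with $k$, and the question is the resolution attainable at each sample size. We reduce this question to laws of a single coordinate and obtain a transition at exponent $1/2$.

**Techniques.** The quadratic gain from Chebyshev polynomials underlies approximate inclusion–exclusion (Linial & Nisan, 1990). Composing them with univariate amplifiers follows the robust polynomials of Buhrman et al. (2007). Our threshold calculations follow sparse detection (Donoho & Jin, 2004). The test in Lemma 7 is the Le Cam–Birgé test in the convex form of Goldenshluger et al. (2015). Lemmas 4 and 5 use standard methods of weighted potential theory (Saff & Totik, 1997).

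## 5 Discussion and Conclusion

A noise term of order $\sqrt{\log k/q}$ is a property of the calibration data. Once ordinary sampling error is negligible, additional tasks leave the minimax regret unchanged to first order until their number is exponential in a power of $k$. Improvement must come from more repetitions, a different allocation of rollouts, or assumptions on the task law.

**Limits of the results.** The sharp constants are asymptotic in $k$, and Theorem 1 is numerically weak for small libraries. For $1/5<\gamma<1/2$ we determine the order of the regret but not its constant. We do not treat $\gamma=1/2$ or $q\asymp\log k$. The optimal selectors search over all libraries. All statements concern coverage, and none guarantees that a deployed agent realizes it.

## References

Anonymous. SkillCover: Selecting complementary agent skills under noisy evaluation. Under review, 2026.

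H. Buhrman, I. Newman, H. Röhrig, and R. de Wolf. Robust polynomials and quantum algorithms. *Theory of Computing Systems*, 2007.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

C. Cameron, H. Hoos, and K. Leyton-Brown. Bias in algorithm portfolio performance evaluation. *IJCAI*, 2016.

T.-R. Chen. What does a routing oracle measure under stochastic decoding? arXiv:2607.03436, 2026.

A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.

D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.

B. Fowler et al. The capability frontier: Benchmarks miss 82% of model performance. arXiv:2606.26836, 2026.

A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 2015.

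O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

T. Y. Neoh, N. Teh, J. Q. Chooi, P. Goldberg, and M. Tambe. Efficient ensemble selection from binary and pairwise feedback. arXiv:2605.09588, 2026.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

E. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

J. Smith and R. Winkler. The optimizer's curse. *Management Science*, 2006.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

K. Ye. Variance-adaptive confidence regions for fixed-benchmark binomial mixtures, with application to LLM evaluation. arXiv:2611.21266, 2026.

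## A Formal Estimation and Selection Results

### A.1 Definitions

Write $KP$ for the law of one row of counts, and $u^*=\max_eu_e$. For a law $\mu$ on $[0,1]$, let $Q_\mu=\int\mathrm{Bin}(q,v)\,d\mu(v)$, and abbreviate $Q_{\delta_v}$ to $Q_v$. The Le Cam divergence between two cells is

$$\ell_q(\mu,\nu)=\frac12\sum_x\frac{(Q_\nu(x)-Q_\mu(x))^2}{Q_\nu(x)+Q_\mu(x)}.$$

The *one-cell resolution* is

$$\omega_q(p,\epsilon)=\sup\{b-a:\ \mu([0,a])=1,\ \nu([b,1])\ge p,\ \ell_q(\mu,\nu)\le\epsilon\},$$

where the supremum ranges over $0\le a\le b\le1$ and laws $\mu,\nu$. Throughout,

$$s=\sqrt{\frac{\log k}{2q}},\qquad c_\gamma=\sqrt{1-\gamma}-\sqrt\gamma,\qquad h=q^{-2},\qquad N=k+1.$$

### A.2 Assumptions and theorem statements

**Assumption 1 (Calibration).** Tasks are i.i.d. Given the tasks, all rollouts are independent Bernoulli variables with the stated means.

**Assumption 2 (Growth).** As $k\to\infty$, we have $q/\log k\to\infty$, $q=k^{o(1)}$, $m/k\to\infty$, $n\ge(k\log m)^2$ and $\log\log n/\log k\to\gamma\in[0,\infty]$.

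The lower bound on $n$ only makes ordinary sampling error negligible.

**Theorem 1 (Apparent coverage can be real).** *Suppose Assumption 1 holds and $m=k$. Let $P$ be any task law, let $\eta\in(0,1)$, and put $D=\lceil5+\log_2(n/\eta)\rceil$. There are task laws $P_0\ge(1-\eta)P$ and $P_1$ whose calibration matrices are within total variation $\eta$, and*

$$F_{P_0}(V)\le F_P(V)+\eta,\qquad F_{P_1}(V)\ge\mathbb E_P\hat F(V)-4\eta-4\sqrt{\frac{\log(D/\eta)}q}.$$

**Theorem 2 (Reduction to one cell).** *Suppose Assumptions 1 and 2 hold with $0<\gamma<1/2$. Fix $0<\delta<\min\{2\gamma,1-2\gamma\}$ and put $q_1=\lceil(1-\delta)q\rceil$. Then*

$$\omega_q(k^{2\gamma-1+\delta},k^{\gamma-1})-o(s)\ \le\ 2\mathcal E\ \le\ \omega_{q_1}(k^{2\gamma-1-\delta},k^{\gamma-1})+o(s).$$

*The upper bound also holds for $\mathcal R$.*

**Theorem 3 (Sharp rates and phase transition).** *Suppose Assumptions 1 and 2 hold, and let $\mathcal L$ be either $2\mathcal E$ or $\mathcal R$.*

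*(a) If $\gamma\le1/5$, then $\mathcal L=(c_\gamma+o(1))s$. For $\gamma=0$, maximizing $\hat F$ attains this regret.*

*(b) If $\gamma<1/2$, then $(1-2\gamma)^2/150-o(1)\le\mathcal L/s\le c_\gamma+o(1)$.*

*(c) If $\gamma>1/2$, then $\mathcal L=(1+o(1))\log k/(\pi q)$.*

*(d) If Assumption 2 is replaced by $m/k\to\infty$ and $q=o(\log k)$, then $\mathcal L\to1$ for arbitrary $n$.*

*For every selector, the lower bounds on $\mathcal R$ hold on pools where its expected coverage is $o(\mathrm{OPT})$.*

### A.3 Standard tools

- **Markov's polynomial inequality.** If $\deg f\le D$, then $\|f'\|_{[0,1]}\le2D^2\|f\|_{[0,1]}$.
- **Chebyshev bounds.** If $\deg f\le j$ and $x\ge1$, then $|f(x)|\le T_j(x)\|f\|_{[-1,1]}$, and $T_j(x)\le(2x)^j$. For $0\le y\le1$, we have $T_j(1+y^2)\ge\cosh(jy)$ and $T_j(1+2y^2)\le e^{2jy}$.
- **Duality.** A bounded functional on a subspace of $C(\Gamma)$, with $\Gamma$ compact, is integration against a signed measure of the same norm.
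- **Two-point bound.** If the matrices under $P_0,P_1$ are within total variation $\eta$, then $2\mathcal E\ge(1-\eta)|F_{P_1}(V)-F_{P_0}(V)|$.
- **Gärtner–Ellis theorem.** If $\log\mathbb E k^{tA_k}/\log k\to tc+t^2/4$ for all real $t$, then $\Pr(A_k\ge x)=k^{-(x-c)^2+o(1)}$ for each $x>c$.

We write $\mathrm{sym}_j$ for the $j$th elementary symmetric polynomial.

## B Proof That Apparent Coverage Can Be Real

We first show how to hide a small perturbation from $n$ tasks. We then plant superior skills near the level that noise already reaches.

### B.1 Supporting lemmas

**Lemma 1 (Hiding a perturbation).** *Let $\sum_e\ell_q(\mu_e,\nu_e)\le H$ and $\Pi_t=\bigotimes_e((1-t)\mu_e+t\nu_e)$. Let $\eta\in(0,1)$, let $D\ge3H+\log_2(n/\eta)$ be an integer, and let $0<\tau\le\eta/D^2$. There are laws $w_0,w_1$ on $[0,1]$, depending only on $D$ and $\tau$, such that $P_i=\int\Pi_t\,dw_i(t)$ satisfy*

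$$P_0\ge(1-\eta)\Pi_0,\qquad P_1\ge(1-\eta)\Pi_\tau,\qquad\|KP_0-KP_1\|_1\le\eta/n.$$

*Proof.* On polynomials of degree at most $D$, the functional $f\mapsto f(\tau)-f(0)$ has norm at most $2D^2\tau\le2\eta$. Represent it by a signed measure $\sigma$ on $[0,1]$. It annihilates constants, so $\sigma_+$ and $\sigma_-$ have a common mass $c\le\eta$. The laws

$$w_0=\frac{\delta_0+\sigma_+}{1+c},\qquad w_1=\frac{\delta_\tau+\sigma_-}{1+c}$$

have equal moments through order $D$ and give the first two claims.

Put $M_e=(Q_{\mu_e}+Q_{\nu_e})/2$ and $r_e=(Q_{\nu_e}-Q_{\mu_e})/(2M_e)$. Under $\bigotimes_eM_e$, the $r_e$ are independent and centered, with variances $\ell_q(\mu_e,\nu_e)$. The density of $K\Pi_t$ is

$$\prod_e\big(1+(2t-1)r_e\big)=\sum_j(2t-1)^j\,\mathrm{sym}_j(r).$$

The functions $\mathrm{sym}_j(r)$ are orthogonal, with second moments at most $H^j/j!$. Terms with $j\le D$ cancel between the two mixtures. Hence

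$$\|KP_0-KP_1\|_1^2\le4\sum_{j>D}\frac{H^j}{j!}\le4^{-D}e^{4H}\le(\eta/n)^2.\qquad\square$$

**Lemma 2 (Cost of planting).** *For $\nu=(1-p)\delta_a+p\delta_b$,*

$$2\ell_q(\delta_a,\nu)\le p^2+\sum_x\min\{p^2Q_b(x)^2/Q_a(x),\ pQ_b(x)\}.$$

*Proof.* The left side is $\sum_xp^2(Q_b-Q_a)^2/((2-p)Q_a+pQ_b)$. Use $(Q_b-Q_a)^2\le Q_a^2+Q_b^2$, and bound the denominator below by $Q_a$ or by $pQ_b$. $\square$

For example, fixed levels $0<a<b$ and $q=1$ give $H=O(kp^2)$. Planting one skill per task requires $p\approx D^2/k$, and $H\lesssim D$ then permits $D\approx k^{1/3}$. This is the exponent of noisy population recovery.

### B.2 Proof of Theorem 1

Put $R=(D/\eta)^2$, $\tau=\eta/D^2$ and $r=\sqrt{\log R/(2q)}$. Fix a task $u$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. The function

$$Z(x)=\sum_e\exp(-q\,\mathrm{kl}(x,u_e))$$

is continuous and nonincreasing on $(u^*,1]$. Set $\mu_e=\delta_{u_e}$.

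If $u^*+r\ge1$ or $Z(u^*+r)\le R^2$, set $c=\min\{1,u^*+r\}$ and $\nu_e=\mu_e$. Otherwise let $c$ be the largest point of $[u^*+r,1]$ with $Z(c)\ge R^2$, and set

$$b=c-r,\qquad p_e=\frac{R\exp(-q\,\mathrm{kl}(c,u_e))}{Z(c)},\qquad\nu_e=(1-p_e)\delta_{u_e}+p_e\delta_b.$$

In this second case, $\sum_ep_e=R$ and $p_e\le\exp(-q\,\mathrm{kl}(c,u_e))/R$. For $p_e>0$, the log ratio $\log(Q_b(x)/Q_{u_e}(x))$ is affine and nondecreasing in $x$. Its value at $x=qc$ is $q\,\mathrm{kl}(c,u_e)-q\,\mathrm{kl}(c,b)$. Thus $p_eQ_b(x)/Q_{u_e}(x)\le1/R$ for $x\le qc$. Hoeffding's inequality gives $Q_b(\{x>qc\})\le1/R$. Lemma 2 now yields $2\ell_q(\mu_e,\nu_e)\le3p_e/R$.

In both cases Lemma 1 applies with $H=3/2$. Call its outputs $P_0^u$ and $P_1^u$. Under $\Pi_\tau$, the largest utility is at least $c-r$ with probability at least $1-e^{-\tau R}\ge1-\eta$. Its mean under $P_1^u$ is therefore at least $c-r-2\eta$.

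We next bound the plug-in value at $u$. Either $c=1$ or $Z(c)\le R^2$. Since $\mathrm{kl}(c+y,u_e)\ge\mathrm{kl}(c,u_e)+2y^2$, Chernoff's bound gives

$$\Pr\nolimits_u\big(\max_eX_e/q>c+y\big)\le\min\{1,R^2e^{-2qy^2}\}\qquad(y\ge0).$$

Integrating gives $\mathbb E_u\max_eX_e/q\le c+\sqrt2r+q^{-1/2}\le c+3r$.

All choices are measurable in $u$, so we may set $P_i=\int P_i^u\,dP(u)$. Then $P_0\ge(1-\eta)P$, which gives the bound on $F_{P_0}$. Also $\|KP_0-KP_1\|_1\le\eta/n$, which gives the total variation bound for $n$ rows. These two facts show that the baseline means under $P$ and $P_1$ differ by at most $2\eta$. Consequently $F_{P_1}(V)\ge\mathbb E_P\hat F(V)-4r-4\eta$. $\square$

## C Proof of the Reduction to One Cell

We construct a polynomial threshold for one cell, combine the thresholds across a row, and supply the test in Algorithm 1. Assumptions 1 and 2 hold throughout, and $k$ is sufficiently large.

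### C.1 From row bias to regret

**Lemma 3 (Transfer).** *Let $Y$ be a statistic of one row of $N$ columns, with $|Y|\le2n^{1/8}$. Suppose $\mathbb E_uY-u^*$ lies in a fixed interval of length $\Lambda$ for all $u$. Then $\max\{2\mathcal E,\mathcal R\}\le\Lambda+O(k^{-1/4})$.*

*Proof.* To estimate, average $Y-X_0/q$ over tasks and subtract the midpoint of the interval. To select, maximize the average of $Y$ on the columns $S\cup\{0\}$ over $|S|=k$. The bias costs at most $\Lambda/2$ and $\Lambda$, respectively. By Hoeffding's maximal inequality, the expected uniform sampling error is $O(n^{1/8}\sqrt{k\log m/n})=O(k^{-1/4})$. $\square$

### C.2 A one-sided polynomial threshold

**Lemma 4 (A two-interval potential).** *Let $0<a<b<1$ and $\Gamma=[0,a]\cup[b,1]$. There are a probability measure $\lambda$ on $\Gamma$ and a constant $C_0$ such that $U(z)=\int\log|z-y|\,d\lambda(y)-C_0$ is continuous on $\mathbb C$, equals $0$ on $[b,1]$, equals $U(a)$ on $[0,a]$, and satisfies*

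$$U(x)=-\int_x^b\sqrt{\frac{b-y}{(y-a)\,y(1-y)}}\,dy\qquad(a\le x\le b).\tag{1}$$

*In particular, $U(a)\le-\pi(b-a)$. Moreover, $\lambda$ gives mass $O(\sqrt{t/a})$ to every interval of length $t$.*

*Proof.* Let $\zeta(z)=\sqrt{(z-b)/(z-1)}\,/\sqrt{z(z-a)}$, with the branch that is analytic off $\Gamma$ and asymptotic to $1/z$. On both intervals, its boundary values from above and below are $-i|\zeta|$ and $i|\zeta|$. Its endpoint singularities are integrable. Cauchy's formula gives

$$\zeta(z)=\int\frac{d\lambda(y)}{z-y},\qquad d\lambda=\pi^{-1}|\zeta(y)|\,dy\ \text{ on }\Gamma.$$

The behavior at infinity shows that $\lambda$ has mass one.

We have $|\zeta|\le(y(a-y))^{-1/2}$ on $[0,a]$ and $|\zeta|\le(y(1-y))^{-1/2}$ on $[b,1]$. This gives the interval bound and the continuity of $U$. Choose $C_0$ so that $U(b)=0$. The derivative of $U$ along the real axis is $\operatorname{Re}\zeta$, which vanishes inside $\Gamma$ and gives (1) in the gap. Finally, $y(1-y)\le1/4$ and $\int_a^b\sqrt{(b-y)/(y-a)}\,dy=\pi(b-a)/2$. $\square$

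**Lemma 5 (Threshold polynomial).** *Let $d\le q$ with $d/\log k\to\infty$. Fix $C>1$ and put $w=C\log k/(\pi d)$. For every $a\in[h,1]$, some polynomial $\psi:[0,1]\to[0,1]$ of degree at most $d$ satisfies $\psi(x)\le h/N$ for $x\le a$ and $\psi(x)\ge1-h$ for $x\ge a+w$.*

*Proof.* If $a+w>1$, take $\psi=0$. Otherwise fix $\delta\in(0,1/2)$ with $(1+\delta)(1+2\delta)\le C$. Put

$$v=\frac{(1+2\delta)\log k}{\pi d},\qquad b=a+v,\qquad x_0=b-h,\qquad J=\lfloor(1-\delta)d/2\rfloor.$$

Apply Lemma 4. Let $y_i\in\Gamma$ be the $i/J$ quantile of $\lambda$, and set $f(x)=e^{-JC_0}\prod_{i=1}^J(x-y_i)$. All estimates below are uniform in $a$.

The distribution functions of $\sum_i\delta_{y_i}$ and $J\lambda$ differ by at most one. For $x\in[0,1]$, the function $y\mapsto\log\max\{|x-y|,q^{-4}\}$ has variation at most $8\log q$. Its integrals against these two measures therefore differ by at most $8\log q$. Removing the truncation changes the second integral by

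$$J\int_0^{q^{-4}}\lambda([x-t,x+t])\,\frac{dt}t=O(1),$$

because $a\ge q^{-2}$. Thus $\log|f|\le JU+O(\log q)$ on $[0,1]$.

At $x_0$ the truncation has no effect. The integrand in (1) is at most $1/(y-a)$, so $J|U(x_0)|\le qh/(v-h)\le1$. Since $\log q=o(\log k)$ and $(1-\delta)(1+2\delta)>1$, we obtain

$$f^2\le k^{-1}\ \text{on }[0,a],\qquad f^2\le k^{o(1)}\ \text{on }[b,1],\qquad f(x_0)^2\ge k^{-o(1)}.$$

Let $j=\lfloor\delta d/5\rfloor$ and $g(x)=T_j(1+(\delta v)^2-(x-x_0)^2)$. Then $|g|\le1$ on $[0,a]\cup[a+w,1]$, while $g(x_0)\ge\cosh(j\delta v)\ge k^{\delta^2/20}/2$. Define

$$\psi(x)=\int_0^x(fg)^2\Big/\int_0^1(fg)^2.$$

Its degree is $2J+4j+1\le d$. By Markov's polynomial inequality, the denominator is at least $(fg)^2(x_0)/(8d^2)\ge k^{\delta^2/10-o(1)}$. Both claims follow because $h=k^{-o(1)}$. $\square$

### C.3 Screening and extrapolation

**Lemma 6 (Guarantee for Algorithm 1).** *Let $q=q_1+d$ with $d/\log k\to\infty$, and let $\Delta\ge0$. Fix $0<\beta<\gamma$ and $\beta'>\beta$, and let $R=k^{2\beta+o(1)}$ be an integer at most $N$. Suppose that for each $a\in[0,1-\Delta]$ there is a test, using $q_1$ rollouts per cell of one row, which accepts*

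- *with probability at least $1-h$ if $u^*\le a$;*
- *with probability at most $\exp(-k^{\beta'})$ if more than $R$ utilities exceed $a+\Delta$.*

*Then $\max\{2\mathcal E,\mathcal R\}\le\Delta+(1+o(1))\log k/(\pi d)$.*

*Proof.* Fix $C>1$ and $w$ as in Lemma 5. Let $D=\lceil3\sqrt R\log k\rceil$ and

$$\chi(z)=\frac{T_D(1+(1-z)/R)}{T_D(1+1/R)}.$$

Then $\chi(0)=1$, $|\chi|\le k^{-2}$ on $[1,2R]$, and $|\chi|\le(2N)^D$ on $\{0,\dots,N\}$.

Fix $a\in[h,1-\Delta]$, and take $\psi$ from Lemma 5 at threshold $a+\Delta$. The absolute values of its monomial coefficients sum to $e^{O(d)}$, as for any degree-$d$ polynomial bounded by one on $[0,1]$. A product of $j$ rollouts has mean $u_e^j$. The last $d$ rollouts therefore give independent unbiased estimates $\hat\psi_e$ of $\psi(u_e)$, bounded by $e^{O(q)}$.

Write $\chi(z)=\sum_{j\le D}c_j\binom zj$. The $c_j$ are forward differences at zero and $D\le N$, so $|c_j|\le(4N)^D$. Set $\hat\chi=\sum_jc_j\,\mathrm{sym}_j(\hat\psi)$. Then

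$$|\hat\chi|\le e^{O(Dq)}=\exp(k^{\beta+o(1)})\le n^{1/8},\qquad\mathbb E_u\hat\chi=\mathbb E\chi(W),$$

where $W$ is a sum of independent Bernoulli variables with means $\psi(u_e)$.

Let $Y_a=\hat\chi$ if the test accepts and $Y_a=0$ otherwise. The test and $\hat\chi$ use disjoint rollouts. We claim that

$$\mathbb E_uY_a=\Pr\nolimits_u(\text{accept})\prod_e(1-\psi(u_e))+O(k^{-2}).\tag{2}$$

If more than $R$ utilities exceed $a+\Delta$, both the left side and the main term are at most $\exp(-k^{\beta'})(2N)^D\le k^{-2}$ in absolute value. Otherwise, the remaining columns contribute total mean at most one to $W$, so $\Pr(W>2R)\le1/R!$. Since $D\log(2N)=o(R)$, we get $\mathbb E\chi(W)=\Pr(W=0)+O(k^{-2})$. This proves (2).

For $a>1-\Delta$, set $Y_a=1$. Up to $O(h)$, the mean $\mathbb E_uY_a$ always lies in $[0,1]$, equals one if $u^*\le a$, and equals zero if $u^*\ge a+\Delta+w$. Hence $Y=h\sum_{i=1}^{1/h}(1-Y_{ih})$ satisfies

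$$u^*-\Delta-w-O(h)\le\mathbb E_uY\le u^*+O(h).$$

Apply Lemma 3 and let $C\downarrow1$. $\square$

**Lemma 7 (Screening test).** *Let $\epsilon\in(0,1)$, $\Delta>\omega_{q_1}(p,\epsilon)$ and $a\in[0,1-\Delta]$. Using $q_1$ rollouts per cell, one can test $u^*\le a$ against the presence of at least $pN$ utilities in $[a+\Delta,1]$, with both error probabilities at most $e^{-N\epsilon/3}$.*

*Proof.* Consider the compact convex sets

$$\mathcal A=\{Q_\mu:\mu([0,a])=1\},\qquad\mathcal B=\{Q_\nu:\nu([a+\Delta,1])\ge p\}.$$

Every pair $(Q,Q')\in\mathcal A\times\mathcal B$ has divergence $\ell>\epsilon$. Since $\ell\le\sum_x(\sqrt Q-\sqrt{Q'})^2$,

$$\inf_\varphi\big(\mathbb E_Qe^\varphi+\mathbb E_{Q'}e^{-\varphi}\big)=2\sum_x\sqrt{QQ'}\le2-\epsilon.$$

The expression in parentheses is convex in $\varphi$ and affine in $(Q,Q')$. Sion's minimax theorem gives one $\varphi$ with $\sup_{\mathcal A}\mathbb Ee^\varphi+\sup_{\mathcal B}\mathbb Ee^{-\varphi}\le2(1-\epsilon/3)$. Add a constant to $\varphi$ so that both suprema equal their geometric mean, which is at most $1-\epsilon/3$.

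Accept when $\sum_e\varphi(X_e)\le0$. By the arithmetic–geometric mean inequality, $\mathbb E_u\exp(\pm\sum_e\varphi(X_e))\le(\mathbb E_{\bar Q}e^{\pm\varphi})^N$, where $\bar Q=N^{-1}\sum_eQ_{u_e}$. This law lies in $\mathcal A$ under the first hypothesis and in $\mathcal B$ under the second. Chernoff's bound finishes the proof. $\square$

### C.4 Proof of Theorem 2

For the upper bound, use Lemma 7 with $p=k^{2\gamma-1-\delta}$, $\epsilon=k^{\gamma-1}$ and $\Delta=\omega_{q_1}(p,\epsilon)+h$. Its errors are at most $\exp(-k^\gamma/3)$. Lemma 6 then applies with $R=\lceil pN\rceil$, $\beta=\gamma-\delta/2$ and $\beta'=\gamma-\delta/4$. The remaining term is $O(\log k/(\delta q))=o(s)$.

For the lower bound, put $p=k^{2\gamma-1+\delta}$. Choose $a,b,\mu,\nu$ within $h$ of the supremum defining $\omega_q(p,k^{\gamma-1})$. Give every skill the pair $(\mu,\nu)$ and fix the baseline at $a$. Apply Lemma 1 with $H=k^\gamma$, $\eta=h$, $D=k^{\gamma+o(1)}$ and $\tau=h/D^2$. Since $k\tau p=k^{\delta-o(1)}$,

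$$F_{P_0}(V)\le h,\qquad F_{P_1}(V)\ge(1-h)(1-e^{-k\tau p})(b-a)=b-a-O(h).$$

The two-point bound completes the proof. $\square$

## D Proof of the Sharp Rates and Phase Transition

### D.1 Upper bounds

**The case $\gamma=0$.** For $Y=\max_eX_e/q$, Jensen's inequality and Hoeffding's maximal inequality give $0\le\mathbb E_uY-u^*\le\sqrt{\log N/(2q)}$. Apply Lemma 3.

**The case $0<\gamma<1/2$.** Fix $c\in(c_\gamma,\sqrt{1-\gamma})$. Take $\delta$ admissible in Theorem 2 and small enough that $(\sqrt{1-\gamma}-c)^2\le\gamma-2\delta$. Put $s_1=\sqrt{\log k/(2q_1)}$. We show that

$$\omega_{q_1}(k^{2\gamma-1-\delta},k^{\gamma-1})\le cs_1.\tag{3}$$

Suppose $\mu([0,a])=1$ and $\nu([a+cs_1,1])\ge k^{2\gamma-1-\delta}$. For $X\sim\mathrm{Bin}(q_1,v)$ and an independent standard normal $G$, define

$$A=\frac{2(X-q_1a)/\sqrt{q_1}+|1-2a|\,G}{\sqrt{2\log k}}.$$

The added noise equalizes the variance over $a$. For $v=a+c's_1$ with $c'\in\{0,c\}$, a second-order expansion of the Bernoulli cumulant function gives

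$$\frac{\log\mathbb Ek^{tA}}{\log k}=tc'+\frac{t^2}4\big(4v(1-v)+(1-2a)^2\big)+O_t(s_1)\longrightarrow tc'+\frac{t^2}4.$$

This holds along every sequence of values of $a$, so the Gärtner–Ellis estimates are uniform in $a$.

The probability of $\{A\ge\sqrt{1-\gamma}\}$ increases with $v$. It is therefore at most $k^{\gamma-1+o(1)}$ under $\mu$ and at least $k^{\gamma-1+\delta-o(1)}$ under $\nu$. The Le Cam divergence is an $f$-divergence, so data processing gives

$$\ell_{q_1}(\mu,\nu)\ge k^{\gamma-1+\delta-o(1)}>k^{\gamma-1}.$$

This proves (3). Apply Theorem 2, then let $\delta\downarrow0$ and $c\downarrow c_\gamma$.

**The case $\gamma>1/2$.** Apply Lemma 6 with $d=q$, $\Delta=0$, $R=N$ and a test that always accepts. Its second condition is vacuous.

In part (d), the bound $\mathcal L\le1$ is immediate.

### D.2 From hidden coverage to failed selection

For the rest of the proof, put $B=\lfloor\min\{m/k,\log k\}\rfloor$ and $\eta=(qB)^{-2}$. Note that $B\to\infty$.

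**Lemma 8 (Hidden block).** *Let $b-a\ge1/(2q)$, and let $P_0,P_1$ be laws on $[0,1]^k$ with $\|KP_0-KP_1\|_1\le\eta/n$. Suppose that, up to total variation $\eta$:*

- *$P_0$ is supported on $[0,a]^k$;*
- *under $P_1$, the coordinates independently equal $b$ with probability $\sqrt B/k$ and are otherwise at most $a$.*

*Then $\mathcal L\ge(1-o(1))(b-a)$. Every selector has expected coverage $o(b-a)$ on some pool with $\mathrm{OPT}\ge(1-o(1))(b-a)$.*

*Proof.* Fix the baseline at $a$. A block of $k$ skills has coverage at most $\eta$ under $P_0$, and at least $(1-e^{-\sqrt B})(b-a)-\eta$ under $P_1$. The two-point bound handles $\mathcal E$.

For selection, form independent blocks $V_1,\dots,V_B$ and fix all remaining skills at $a$. In pool $0$, every block has law $P_0$. In pool $j\ge1$, block $j$ has law $P_1$ instead. In pool $j$, a union bound gives

$$F(S)\le(b-a)\sqrt B\,|S\cap V_j|/k+B\eta.$$

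The matrices in pools $j$ and $0$ are within total variation $\eta$. Since $\sum_j|\hat S\cap V_j|\le k$, some $j$ has $\mathbb E_j|\hat S\cap V_j|/k\le1/B+\eta$. In that pool, $\mathbb E_jF(\hat S)=o(b-a)$, while $V_j$ has coverage at least $(1-o(1))(b-a)$. $\square$

**Corollary 1.** *Suppose Assumption 2 holds, and fix $\beta\in(\gamma,1/2)$. Let $\mu$ be supported on $[0,a]$ and $\nu$ on $[0,a]\cup\{b\}$, where $b-a\ge1/(2q)$. If $\nu(\{b\})=p=k^{2\beta-1}$ and $k\ell_q(\mu,\nu)\le k^\gamma$, then the conclusions of Lemma 8 hold.*

*Proof.* Use Lemma 1 with $H=k^\gamma$, $D=k^{\gamma+o(1)}$ and $\tau=\sqrt B/(kp)$. Here $\tau=k^{-2\beta+o(1)}\le\eta/D^2$, because $\eta=k^{-o(1)}$. $\square$

The last three lower bounds share a construction. Suppose a signed measure $\rho$ satisfies $\int f\,d\rho=f(b)$ whenever $\deg f\le J$, and $p\|\rho\|\le1/2$. Then

$$\mu=p\rho_++(1-p\|\rho_+\|)\delta_a,\qquad\nu=p\rho_-+p\delta_b+(1-p\|\rho_+\|)\delta_a\tag{4}$$

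are probability laws with equal moments through order $J$. By the Chebyshev bound and duality, a representing measure can be chosen on $[a-L,a]$ with

$$\|\rho\|\le T_J\big(1+2(b-a)/L\big).\tag{5}$$

### D.3 Lower bounds

**Part (a).** Fix $0<c<c_\gamma$. Take $a=1/2$, $b=a+cs$, $p=k^{2\beta-1}$, $\mu=\delta_a$ and $\nu=(1-p)\delta_a+p\delta_b$. For fixed $\theta\in(0,1]$, Lemma 2 and $\min\{x,y\}\le x^\theta y^{1-\theta}$ give

$$\ell_q(\mu,\nu)\le p^{1+\theta}\left[\frac{(1+2cs)^{1+\theta}+(1-2cs)^{1+\theta}}2\right]^q=p^{1+\theta}k^{\theta(1+\theta)c^2+o(1)}.$$

Thus $k\ell_q\le k^\gamma$ for some $\beta>\gamma$, provided that

$$\gamma-\theta(1-2\gamma)+\theta(1+\theta)c^2<0.\tag{6}$$

For $\gamma=0$, this holds when $\theta$ is small. For $0<\gamma\le1/5$, take $\theta=\sqrt\gamma/c_\gamma\le1$. Then $\theta c_\gamma=\sqrt\gamma$, $(1+\theta)c_\gamma=\sqrt{1-\gamma}$ and $\theta(1-2\gamma)=\gamma+\sqrt{\gamma(1-\gamma)}$. The left side of (6) therefore vanishes at $c=c_\gamma$ and is negative for smaller $c$. Apply Corollary 1 and let $c\uparrow c_\gamma$.

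**Part (b).** Take

$$a=\tfrac12,\qquad L=s/\sqrt2,\qquad J=\lceil4\log k\rceil,\qquad b=a+L(1-2\gamma)^2/100.$$

By (5), $\|\rho\|\le k^{0.8(1-2\gamma)+o(1)}$. Hence (4) is available with $p=k^{2\beta-1}$ for some $\beta>\gamma$.

We have $Q_\mu+Q_\nu\ge Q_{1/2}$. Relative to fair signs $y_i$, the density of $q$ rollouts with mean $v$ is $\prod_i(1+(2v-1)y_i)$. Orthogonality, moment matching and $4qL^2=\log k$ give

$$2\ell_q(\mu,\nu)\le\sum_{j>J}\binom qj\Big(\int(2v-1)^j\,d(\nu-\mu)\Big)^2\le4\sum_{j>J}\frac{(\log k)^j}{j!}\le4^{-J}k^4\le\frac1k.$$

Corollary 1 applies, and $b-a\ge(1-2\gamma)^2s/150$.

**Part (c).** Fix $c\in(0,1)$. Put $a=1/2$, $v=c\log k/(\pi q)$ and $b=a+cv$. Let $U$ be the potential of Lemma 4 for $\Gamma=[0,a]\cup[a+v,1]$. Since $y(1-y)\to1/4$ throughout the gap, (1) gives

$$qU(a)=-(c+o(1))\log k,\qquad qU(b)\le-\kappa\log k$$

for some $\kappa=\kappa(c)>0$.

If $\deg f\le q$, then $\log|f|-qU$ is subharmonic off $\Gamma$ and bounded above near infinity. The maximum principle yields

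$$|f(b)|\le e^{qU(b)}\sup_\Gamma|fe^{-qU}|.$$

By duality, evaluation at $b$ is represented by a signed measure $\rho$ on $\Gamma$ with $\int e^{qU}d|\rho|\le k^{-\kappa}$. Thus

$$|\rho|([0,a])\le k^{c+o(1)},\qquad|\rho|([a+v,1])\le k^{-\kappa}.$$

Use (4) with $p=\sqrt B/k$. The first $q$ moments agree, so $Q_\mu=Q_\nu$. Each law places mass at most $pk^{-\kappa}\le\eta/k$ on $[a+v,1]$. Moving that mass to $a$ changes $\mu^{\otimes k}$ and $\nu^{\otimes k}$ by at most $\eta$ in total variation. Lemma 8 therefore applies to these two product laws for every $n$, and gives

$$\mathcal L\ge(c^2-o(1))\frac{\log k}{\pi q}.$$

Let $c\uparrow1$.

**Part (d).** Take $b=1$, $J=q$, $p=\sqrt B/k$ and $a=L=4(2p)^{1/q}$. Then $a\to0$, and (5) gives $\|\rho\|\le(4/a)^q=1/(2p)$. The laws in (4) satisfy $Q_\mu=Q_\nu$. Lemma 8, applied to $\mu^{\otimes k}$ and $\nu^{\otimes k}$, gives $\mathcal L\ge1-o(1)$.

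Every lower bound above uses Lemma 8, which also gives the final assertion of Theorem 3. $\square$
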